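# Two Delays Suffice: A Dimension-Free Takens Theorem for Invariant Measures of Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that two delay coordinates of one generic smooth sensor determine the long-run statistics of a flow in any dimension. For a smooth flow on a compact set with hyperbolic equilibria, and for every small lag $\tau$, the distribution of $(h(x(t)),h(x(t+\tau)))$ separates all invariant measures simultaneously. For a generic vector field, the sensor may be taken to be the first coordinate. Moreover, a single generic sensor serves all analytic flows at once: under an explicit condition on the lag, this planar distribution determines an ergodic measure and the time-$\tau$ map on its support, with no ambiguity of conjugacy. Earlier guarantees require more delays than the dimension of the attractor. We also construct a dense set of sensors for which recovery is Hölder stable. Finally, we show that one coordinate does not suffice, that the Hölder exponent has the best possible order, and that no dimension-free result holds in discrete time.

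## 1 Introduction

Long recordings of a dynamical system are often compared through their statistics, since chaotic orbits cannot be matched point by point. The Clustering Occupation Kernel (CLOCK) method of Wells, Lahouel, Rielly and Jedynak [15] is an example. It represents a trajectory by the time average of a kernel feature, which approximates the kernel mean embedding of an invariant measure. When only a scalar signal $z(t)=h(x(t))$ is recorded, the method is applied to the delay vectors

$$
\big(z(t),\,z(t+\tau),\dots,z(t+(k-1)\tau)\big). \tag{1}
$$

How large must $k$ be for the distribution of (1) to determine the invariant measure, and the dynamics, behind the signal?

Known answers proceed by reconstructing the state. Takens [13] uses $k=2d+1$ on a $d$-dimensional manifold. Sauer, Yorke and Casdagli [11] replace $d$ by the box dimension of the attractor, and Gutman [6] replaces it by the covering dimension for continuous sensors. Barański, Gutman and Śpiewak [1] need only that $k$ exceed the dimension of a given measure, and recover almost every state for that measure.

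The results on distributions rest on such embeddings. Botvinick-Greenhouse, Oprea, Maulik and Yang [4] lift a Takens embedding to the space of probability measures. Closest to this work, Botvinick-Greenhouse, Martin and Yang [3] show that the distribution of (1) determines a system up to conjugacy when $k-1$ exceeds twice the dimension. They remove the conjugacy by using several sensors and a condition on one initial orbit.

For finitely many measures specified in advance, the question is trivial, since a generic sensor gives them different means. The difficulty is to find one sensor that works for every candidate. A single chaotic flow can already have an infinite-dimensional set of invariant measures.

We show that in continuous time the answer is $k=2$. Our contributions are to (1) separate all invariant measures of a flow with two delays, (2) identify the dynamics among all analytic flows from the same data, (3) make the recovery quantitative, and (4) prove that these results are optimal in several respects. For the 40-dimensional Lorenz-96 system used in [15], Takens' bound is 81 coordinates.

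The planar delay map is far from injective, and the proof never recovers a state from a delay vector. It uses amplitude modulation instead. If a sensor contains a small ripple $\varepsilon a(x)\sin(\lambda h(x))$, then a weighted mean of $a$ appears in the Fourier transform of the delay distribution at frequency $\lambda$. The competing terms cancel along orbits, except near turning points of the signal. The second delay allows us to stay away from those points.

The demodulation is the lock-in principle of signal processing, and the cancellation is non-stationary phase [7]. Adding ripples of rapidly increasing frequency follows Nash [9]. The use of Baire category is in the spirit of Kahane's proof of Kolmogorov's superposition theorem [8].

## 2 Method

### 2.1 Problem setup

Let $f$ be a smooth ($C^\infty$) vector field on $\mathbb R^d$ with flow $\Phi_t$. An *invariant measure* is a compactly supported probability measure preserved by every $\Phi_t$. For a sensor $h:\mathbb R^d\to\mathbb R$ and a lag $\tau>0$, put

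$$
\Psi(x)=\big(h(x),\,h(\Phi_\tau x)\big).
$$

We call $\Psi_*\mu$ the *delay histogram* of $\mu$. Dots denote derivatives along the flow.

**Definition 2.1.** Let $x$ have a bounded full orbit, and let $z(t)=h(\Phi_tx)$. The lag $\tau$ *resolves* $x$ if

$$
\tau\,\sup_t|z''(t)|<\sup_t|z'(t)|. \tag{2}
$$

It resolves an invariant measure if it resolves almost every point.

Condition (2) involves only the signal. For a sinusoid, it allows lags up to about one sixth of the period. An ergodic measure is resolved by all small lags unless $h$ is constant on its support.

### 2.2 Background

Spaces of smooth functions and vector fields carry the topology of locally uniform convergence of all derivatives. A property is *generic* if it holds on a countable intersection of open dense sets. Such a set is dense by Baire's theorem.

We use two standard facts.

- A generic smooth map has jets, or multijets, that avoid a given submanifold whose codimension exceeds the dimension of the source [5].
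- A hyperbolic equilibrium $p$ has a neighborhood $V$ such that
$$
\Phi_tx\in V\ \text{ for all }|t|\le L\quad\Longrightarrow\quad|x-p|\le Ce^{-cL}. \tag{3}
$$

We write $W_1$ for the Wasserstein distance. A kernel $K$ with reproducing kernel Hilbert space $H$ is *characteristic* if $m\mapsto\int K(\cdot,y)\,dm(y)$ is injective on probability measures [12].

### 2.3 Separating invariant measures

All proofs are in Appendix A.

**Theorem 2.1.** *Let $f$ be any smooth vector field on $\mathbb R^d$. A generic smooth sensor $h$ has the following properties.*

*(a) For every $\tau>0$, two invariant measures that are resolved by $\tau$ and have the same delay histogram are equal.*

*(b) Let $X$ be a compact invariant set whose equilibria, if any, are hyperbolic. There is $\tau_0>0$ such that, for every $\tau\in(0,\tau_0)$, the map $\mu\mapsto\Psi_*\mu$ is injective on the set of all invariant measures on $X$.*

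**Proof sketch:** Sufficiently far from the diagonal of the plane, every orbit has $\dot h\neq0$. Condition (2) ensures that the histogram reaches this region. A generic sensor carries a ripple for each member of a dense family of test functions, at arbitrarily high frequencies. Demodulation recovers the part of the measure lying over the region. Two mutually singular measures therefore cannot share a histogram, and the Jordan decomposition reduces the theorem to this case.

One may instead fix the sensor and let the equation be generic.

**Theorem 2.2.** *Let $h(x)=x_1$. For a generic smooth vector field on $\mathbb R^d$, conclusion (a) holds, and conclusion (b) holds for every compact invariant set.*

### 2.4 Identifying the dynamics

In clustering, different recordings may come from different, unknown equations. Let $\mathcal A$ be the class of real-analytic vector fields on $\mathbb R^d$ whose solutions exist for all positive times. It includes the FitzHugh–Nagumo, Van der Pol, Lorenz-63 and Lorenz-96 systems in their respective dimensions.

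**Theorem 2.3.** *A generic smooth sensor $h$ has the following property. Let $f,f'\in\mathcal A$, with flows $\Phi,\Phi'$, and let $\tau>0$. Let $\mu$ and $\nu$ be ergodic invariant measures of $f$ and $f'$, both resolved by $\tau$. Their delay histograms are equal if and only if*

$$
\mu=\nu\qquad\text{and}\qquad \Phi_\tau=\Phi'_\tau\ \text{ on }\operatorname{supp}\mu .
$$

The generic set does not depend on the vector fields, the measures or the lag. Thus the planar histogram determines the law of the entire sampled process $(x(n\tau))_{n\in\mathbb Z}$ in $\mathbb R^d$.

*Remark 2.1.* If the conclusion holds for two rationally independent lags, then $f=f'$ on the support. Indeed, the times at which the flows agree there form a closed subgroup of $\mathbb R$. Analyticity cannot simply be dropped from the theorem, since a smooth change of variables preserving $h$ leaves the signal unchanged.

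### 2.5 Rate of recovery

**Theorem 2.4.** *Let $f$ be smooth, and let $X$ be a compact invariant set whose equilibria are hyperbolic. Suppose that, for some $D\ge1$ and all $\rho\le 1$, the set $X$ can be covered by $C\rho^{-D}$ balls of radius $\rho$. For each integer $r\ge2$, there is a dense set of sensors in $C^r$ such that, for every sufficiently small $\tau$ and all invariant measures $\mu,\nu$ on $X$,*

$$
W_1(\mu,\nu)\le C_{h,\tau}\,W_1(\Psi_*\mu,\Psi_*\nu)^{\alpha},
\qquad \alpha=\frac{c_0}{8(2r+1)D}. \tag{4}
$$

*Here $c_0>0$ depends only on $f$ and $X$, and $c_0=1$ if $X$ has no equilibria.*

These sensors are given by the explicit recursion (9) below.

### 2.6 Application to clustering

Let $K$ be a continuous characteristic kernel on $\mathbb R^2$. The occupation measure of a trajectory and its two-delay CLOCK embedding are

$$
\mu_{x,T}=\frac1T\int_0^T\delta_{\Phi_tx}\,dt,\qquad
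L_{x,T}=\frac1T\int_0^TK\big(\cdot,\Psi(\Phi_tx)\big)\,dt .
$$

**Corollary 2.5.** *Let $Y$ be a compact forward-invariant set whose equilibria are hyperbolic. Let $(f,h)$ be as in Theorem 2.1 or 2.2, and let $\tau$ be sufficiently small. For arbitrary $x_n,x_n'\in Y$ and $T_n,T_n'\to\infty$,*

$$
\|L_{x_n,T_n}-L_{x'_n,T'_n}\|_H\to0
\quad\Longleftrightarrow\quad
W_1(\mu_{x_n,T_n},\mu_{x'_n,T'_n})\to0 .
$$

This holds for all initial conditions. It requires neither the Palis conjecture, which motivates the method in [15], nor convergence of time averages.

For trajectories of different equations, suppose that the occupation measures converge to measures as in Theorem 2.3. The CLOCK dissimilarity then tends to zero when the measures and sampled dynamics agree, and to a positive limit otherwise.

Independent Gaussian measurement errors of a common variance convolve each histogram with the same Gaussian. This operation is injective, so Theorems 2.1–2.3 also hold for the noisy histograms.

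## 3 Examples

One elementary system shows the limits of these results. Let $f(x)=(-x_2,x_1,0,\dots,0)$ and

$$
X=\{x\in\mathbb R^d:\ 1\le x_1^2+x_2^2\le4,\ \ |x_i|\le1\text{ for }i\ge3\}.
$$

This set has dimension $d$ and contains no equilibria, so Theorems 2.1 and 2.4 apply.

**Proposition 3.1.**

1. **One coordinate is not enough.** *For $d=3$, there is a nonempty open set of smooth sensors $h$ for which $\mu\mapsto h_*\mu$ is not injective on the invariant measures on $X$.*

2. **Continuous time is essential.** *Let $S=\Phi_{2\pi/N}$, with $N\ge2$ arbitrary. For every smooth $h$ and every $k<d$, two distinct $S$-invariant probability measures on $X$ give the same distribution to $(h,h\circ S,\dots,h\circ S^{k-1})$.*

3. **The exponent has the right order.** *For any Lipschitz sensor and any lag, an inequality of the form (4) on $X$ forces $\alpha\le2/(d-1)$.*

The first example also shows that some condition on the lag is needed, because at $\tau=2\pi$ the two delay coordinates coincide.

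## 4 Discussion

Reconstructing states and reconstructing statistics have different costs. For states, the number of delays must grow with the dimension. For the statistics of a flow, the dimension affects only the conditioning of the inverse problem, as Theorem 2.4 and Proposition 3.1 show.

### 4.1 Limitations

Genericity is meant in the sense of Baire. We do not claim prevalence in the sense of [11], and the theorems do not certify a particular pair, such as the Lorenz equations with $h=x_1$. For a generic smooth sensor, the inverse may have a very poor modulus of continuity. The bound (4) concerns designed sensors and noise-free histograms. Additional delays may therefore still help at finite sample sizes.

### 4.2 Conclusion

Two delays of a generic sensor separate the invariant measures of a flow, and identify analytic dynamics at the sampling lag. The number two is optimal and independent of the dimension. This gives identifiability guarantees for occupation-kernel clustering without a phase-space embedding.

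### 4.3 Future work

It remains to find the number of delays needed for prevalent or analytic sensors, and for lags that violate (2). The best constant in the exponent of (4) is also open.

# Supplementary Materials

## A Theoretical results

### A.1 Demodulation

Fix a closed ball $B\subset\mathbb R^d$ and numbers $A_1,A_2,\dots$. Let $\Gamma$ be the set of smooth curves $\gamma:\mathbb R\to B$ with $|\gamma^{(i)}|\le A_i$ for all $i\ge1$. It is compact under locally uniform convergence of all derivatives.

A probability measure $P$ on $\Gamma$ is *stationary* if it is invariant under time shifts. An invariant measure of a flow defines such a $P$, for suitable $\Gamma$, by sending each point to its orbit. We write $\partial$ for differentiation along the shift, and put $\Psi_h\gamma=(h(\gamma(0)),h(\gamma(\tau)))$.

**Lemma A.1.** *Let $P$ be stationary. Let $u,w$ be real functions on $\Gamma$, continuous together with all their shift derivatives. Suppose that $|\partial u|\ge\kappa>0$ on $\operatorname{supp}P\cap\{w\ne0\}$, and that*

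$$
|\partial^iw|,\ |\partial^{i+1}u|\le AQ^i\qquad(0\le i\le m).
$$

*Then, for $\xi\neq0$,*

$$
\Big|\int we^{\mathrm i\xi u}\,dP\Big|\le C(m,\kappa,A)\,(Q/|\xi|)^m .
$$

*Proof.* Stationarity gives $\int\partial F\,dP=0$. Taking $F=we^{\mathrm i\xi u}/\partial u$, extended by zero, we obtain

$$
\int we^{\mathrm i\xi u}dP=\frac{\mathrm i}{\xi}\int\partial\Big(\frac{w}{\partial u}\Big)e^{\mathrm i\xi u}dP .
$$

Repeat this $m$ times. The resulting amplitude is a sum of at most $C(m)$ terms

$$
\pm(\partial u)^{-m-l}\,\partial^{i_0}w\prod_{p=1}^l\partial^{i_p+1}u,
\qquad l\le m,\quad i_0+\dots+i_l=m .
$$

Each is bounded by $CQ^m$. ∎

**Lemma A.2.** *Let $g,b,a_1,\dots,a_J$ be smooth on $\mathbb R^d$, with $\sum_l|a_l|\le1$, and let $\chi$ be smooth on $\mathbb R^2$. Let $m,\lambda,Q\ge1$ and $0<\varepsilon\le(J\lambda^2)^{-1}$. Suppose that a continuous sensor $h$ satisfies*

$$
\Big|h-g-\varepsilon\sum_{l=1}^Ja_l\sin(l\lambda g)\Big|\le\frac\varepsilon\lambda\quad\text{on }B. \tag{5}
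$$

*For $0\le i\le m$, assume the following bounds, with functions on $\mathbb R^d$ restricted to $B$:*

$$
|\gamma^{(i+1)}|,\ |\nabla^ib|,\ |\nabla^i\chi|\le A,
\qquad |\nabla^ia_l|,\ |\nabla^{i+1}g|\le AQ^i .
$$

*Let $P$ be stationary and $s\in\{0,\tau\}$. Assume that $|(g\circ\gamma)'(s)|\ge\kappa$ whenever $\gamma\in\operatorname{supp}P$ and $\chi(\Psi_g\gamma)\ne0$. Put $w_h(\gamma)=b(\gamma(0))\chi(\Psi_h\gamma)$. Then, for $1\le j\le J$,*

$$
\left|\int w_h\,a_j(\gamma(s))\,dP+\frac{2}{j\lambda\varepsilon}\int w_h\,e^{-\mathrm ij\lambda h(\gamma(s))}dP\right|
\le C\Big(\frac1\lambda+\frac{(Q/\lambda)^m}{\varepsilon}\Big), \tag{6}
$$

*where $C$ depends only on $m,\kappa,A,d$. In particular, it does not depend on $\tau$ or $P$.*

*Proof.* We have $|h-g|\le2\varepsilon$, so $|w_h-w_g|\le C\varepsilon$. Replacing $w_h$ by $w_g$ therefore changes the left side of (6) by $O(1/\lambda)$.

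Write $u=g(\gamma(s))$ and $\hat a_l=a_l(\gamma(s))$. By (5) and Taylor's formula,

$$
e^{-\mathrm ij\lambda h(\gamma(s))}
=e^{-\mathrm ij\lambda u}\Big[1+\frac{j\lambda\varepsilon}{2}\sum_l\hat a_l\big(e^{-\mathrm il\lambda u}-e^{\mathrm il\lambda u}\big)\Big]
+O\big((j\lambda\varepsilon)^2+j\varepsilon\big).
$$

Multiply by $2w_g/(j\lambda\varepsilon)$ and integrate. The remainder contributes $O(j\lambda\varepsilon+1/\lambda)=O(1/\lambda)$. Exactly one term does not oscillate. It equals $-\int w_g\hat a_j\,dP$ and cancels the first integral in (6).

Every other term has amplitude $w_g$ or $w_g\hat a_l$, and phase $\xi u$ with $|\xi|\ge\lambda$. By the chain rule, Lemma A.1 bounds each such integral by $C(Q/\lambda)^m$. The absolute values of their coefficients sum to at most $2/(\lambda\varepsilon)+2J\le4/\varepsilon$. ∎

### A.2 Generic sensors

Fix $a_1,a_2,\dots\in C_c^\infty(\mathbb R^d)$, with $|a_j|\le1$, whose span is dense in $C_0(\mathbb R^d)$. Fix also $\chi_1,\chi_2,\dots\in C_c^\infty(\mathbb R^2)$ such that, for each open $U$, those supported in $U$ determine finite measures on $U$. Products of monomials with bump functions on rational discs will do.

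**Proposition A.3.** *Given $\Gamma$, a generic smooth $h$ has the following property. Let $P,P'$ be stationary on $\Gamma$, let $\tau>0$, and let $U\subset\mathbb R^2$ be open. Suppose that $(h\circ\gamma)'$ is nonzero at both $0$ and $\tau$ whenever $\gamma\in\operatorname{supp}P\cup\operatorname{supp}P'$ and $\Psi_h\gamma\in U$. If $(\Psi_h)_*P=(\Psi_h)_*P'$, then the laws of $(\gamma(0),\gamma(\tau))$ under $P$ and $P'$ agree on*

$$
\{(x,x'):(h(x),h(x'))\in U\}.
$$

*Proof.* **The generic set.** Let $g$ be smooth and $m\ge3$. Let $C(g,m)\ge1$ be a constant for Lemma A.2, with $J=Q=1$ and $\kappa=1/m$, valid for every amplitude among $a_1,\dots,a_m$, every $b\in\{1,a_1,\dots,a_m\}$, and every $\chi\in\{\chi_1,\dots,\chi_m\}$.

Put $\varepsilon=\lambda^{1-m}$. As $\lambda\to\infty$, the ripple $\varepsilon a_j\sin(\lambda g)$ tends to zero in $C^{m-2}$. Call $\lambda$ *admissible* if $\lambda\ge2mC(g,m)$ and the ripple has $C^1$ norm less than $1/m$.

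For $n\ge\max(j,3)$, let $G_{j,n}$ be the union, over $m\ge n$, smooth $g$ and admissible $\lambda$, of the sets

$$
\big\{h:\ \|h-g-\varepsilon a_j\sin(\lambda g)\|_{C^1(B)}<\varepsilon/\lambda\big\}. \tag{7}
$$

Each $G_{j,n}$ is open. It is dense because $g$ is arbitrary and $m,\lambda$ may be arbitrarily large. Let $h$ belong to all the $G_{j,n}$.

**Recovery.** Fix $j$, a function $\chi=\chi_i$ supported in $U$, and $b\in\{1,a_1,a_2,\dots\}$. There are $g_n,m_n,\lambda_n,\varepsilon_n$ as in (7), with $m_n\to\infty$ and $g_n\to h$ in $C^1(B)$.

Take a compact neighborhood of $\operatorname{supp}\chi$ inside $U$. By compactness, $|(h\circ\gamma)'(s)|$ is bounded below, for $s=0,\tau$, on the curves in the two supports that $\Psi_h$ sends into this neighborhood. Hence the lower bound in Lemma A.2 holds for $g_n$, with $\kappa=1/m_n$, once $n$ is large. The error in (6) is at most $2C(g_n,m_n)/\lambda_n\le1/m_n$. Thus

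$$
\int b(\gamma(0))\,\chi(\Psi_h\gamma)\,a_j(\gamma(s))\,dP
=-\lim_{n\to\infty}\frac{2}{\lambda_n\varepsilon_n}\int b(\gamma(0))\,\chi(\Psi_h\gamma)\,e^{-\mathrm i\lambda_nh(\gamma(s))}dP. \tag{8}
$$

The same formula holds for $P'$.

First take $b=1$ and $s=0$. The right side of (8) depends only on the histogram. Varying $j$ and $\chi$ shows that the two laws of $(\gamma(0),\Psi_h\gamma)$ agree on $\mathbb R^d\times U$.

Next take $b=a_l$ and $s=\tau$. The right side of (8) depends only on the law just recovered. Varying $l,j,\chi$ proves the proposition. ∎

### A.3 Proofs of the identification theorems

**Lemma A.4.** *Let $|z''|\le M_2$, and put $U=\{y\in\mathbb R^2:|y_2-y_1|>\tau^2M_2/2\}$.*

*(i) If $(z(0),z(\tau))\in U$, then $z'(0)\neq0$ and $z'(\tau)\ne0$.*

*(ii) Let $|z'(0)|=M_1>0$. If $\tau M_2\le M_1$, then $(z(s),z(s+\tau))\in U$ for $s=-\tau/2$. If $\tau M_2<M_1$, this holds for all $s\in[-\tau,0]$.*

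*Proof.* Part (i) is Taylor's formula at either endpoint. For (ii), integrating $z'$ gives

$$
|z(s+\tau)-z(s)|\ge\tau M_1-\tfrac12M_2\big(s^2+(s+\tau)^2\big),\qquad s\in[-\tau,0].
$$

The subtracted term is at most $\tau^2M_2/2$, and equals $\tau^2M_2/4$ at the midpoint. ∎

Write $f^jh$ for the $j$-th derivative of $h$ along $f$. Call $(f,h)$ *nondegenerate* if $fh,\dots,f^{d+1}h$ have no common zero outside the equilibria, and $h$ is injective on the hyperbolic equilibria.

**Lemma A.5.** *For fixed $f$, the pair $(f,h)$ is nondegenerate for generic $h$. For $h=x_1$, it is nondegenerate for generic $f$.*

*Proof.* Let $\mathcal P$ be the space of polynomials of degree at most $d+1$. If $f(x)\ne0$, the functionals $p\mapsto f^jp(x)$, $1\le j\le d+1$, are independent on $\mathcal P$. To see this, evaluate them on the powers of an affine function vanishing at $x$ with nonzero derivative along $f(x)$.

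The pairs $(x,p)$ with $f(x)\ne0$ and $f^j(h+p)(x)=0$ for all these $j$ therefore form a manifold of dimension $\dim\mathcal P-1$. Its projection to $\mathcal P$ is null. So the first condition is dense, and it is open on each compact subset of $\{f\ne0\}$. The second condition is generic because hyperbolic equilibria are countable.

Now let $h=x_1$. At a common zero that is not an equilibrium, some component $f_i$ with $i\ne1$ is nonzero. The function $f^jx_1$ depends on the $(j-1)$-jet of $f$. Its derivative with respect to the jet coordinate $\partial_i^{j-1}f_1$ is $f_i^{j-1}\neq0$. Thus the $d+1$ equations have codimension $d+1$ there, and a generic $f$ avoids them. Likewise, for $x\neq x'$, the equations $f(x)=f(x')=0$ and $x_1=x_1'$ have codimension $2d+1$ in the multijet space. ∎

Suppose $(f,h)$ is nondegenerate and $X$ is a compact invariant set with hyperbolic equilibria. Let $V$ be a union of disjoint open neighborhoods of these equilibria as in (3). Every other orbit in $X$ meets $X\setminus V$. By compactness, there is $\kappa>0$ with

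$$
\max_{|t|\le1}|\dot h(\Phi_tx)|\ge\kappa\qquad(x\in X\setminus V). \tag{$*$}
$$

**Proof of Theorem 2.1.** For each integer $R$, choose a set $\Gamma$ containing all full orbits in the ball $B_R$. Take $h$ generic for Proposition A.3 for all these sets, and such that $(f,h)$ is nondegenerate.

Suppose $\mu\ne\nu$ have the same histogram. The positive and negative parts of $\mu-\nu$ are invariant and have equal mass. Normalizing them gives mutually singular invariant measures $\mu'\ll\mu$ and $\nu'\ll\nu$ with the same histogram. Put

$$
X'=\operatorname{supp}\mu'\cup\operatorname{supp}\nu',\qquad
M_1=\max_{X'}|\dot h|,\qquad M_2=\max_{X'}|\ddot h| .
$$

(a) Resolved points are dense in $X'$, so $M_1>0$ and $\tau M_2\le M_1$. Let $U$ be as in Lemma A.4. By part (i) of that lemma and Proposition A.3, the measures $\mu'$ and $\nu'$ agree on $X'\cap\Psi^{-1}(U)$. By part (ii), this relatively open subset of $X'$ is nonempty. It therefore has positive $(\mu'+\nu')$-measure, contradicting mutual singularity.

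(b) Choose $\tau_0$ with $\tau_0\max_X|\ddot h|\le\kappa$, where $\kappa$ comes from $(*)$. If $X'$ contains a point that is not an equilibrium, then $M_1\ge\kappa\ge\tau M_2$, and the same contradiction follows. Otherwise, $\mu'$ and $\nu'$ are supported on the equilibria. Since $h$ is injective there, they are equal, again a contradiction. ∎

**Proof of Theorem 2.2.** Generically, all equilibria are hyperbolic and $(f,x_1)$ is nondegenerate. The preceding proof used only the first recovery step of Proposition A.3, with $b=1$ and $s=0$. We establish that step for generic $f$ and measures supported in a fixed ball $B_R$.

Given a smooth field $f_0$ and $m\ge\max(j,4)$, put $\varepsilon=\lambda^{1-m}$ and

$$
\psi(x)=x+\varepsilon a_j(x)\sin(\lambda x_1)\,e_1 .
$$

For large $\lambda$, this is a diffeomorphism with $\|\psi-\mathrm{id}\|_{C^1}<1/m$. Consider the open set

$$
O=\{f:\ \|\psi^*f-f_0\|_{C^m(B_{R+1})}<1\}.
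$$

For $f\in O$, the orbits of $\psi^*f$ in $B_{R+1}$ have their first $m+1$ derivatives bounded independently of $f$ and $\lambda$. Also, $x_1\circ\psi=g+\varepsilon a_j\sin(\lambda g)$ with $g=x_1$. Require $\lambda$ to be so large that the error in (6) is at most $1/m$ for these orbits, for $b=1$, $\kappa=1/m$, and $\chi\in\{\chi_1,\dots,\chi_m\}$.

The set $O$ contains $\psi_*f_0$, which tends to $f_0$ in $C^{m-3}$ as $\lambda\to\infty$. So the union of these sets over $f_0$, $m\ge n$ and the permitted $\lambda$ is open and dense. Take $f$ in the intersection of the unions over $j,n,R$.

Let $\mu$ be invariant and supported in $B_R$, with $\dot x_1\ne0$ on $\operatorname{supp}\mu\cap\Psi^{-1}(U)$. Let $\chi=\chi_i$ be supported in $U$. We obtain a sequence $\psi_n\to\mathrm{id}$ in $C^1$, independent of $\mu$. Apply Lemma A.2 to the curves $t\mapsto\psi_n^{-1}(\Phi_tx)$, with $x\sim\mu$, and to the sensor $x_1\circ\psi_n$. Their histogram is $\Psi_*\mu$, and the required lower bound holds for large $n$ by compactness. Therefore $\Psi_*\mu$ determines

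$$
\lim_n\int a_j(\psi_n^{-1}x)\,\chi(\Psi x)\,d\mu=\int a_j\,(\chi\circ\Psi)\,d\mu .
$$

This is the required recovery step. ∎

**Proof of Theorem 2.3.** The orbits of an analytic field in a compact invariant set extend to bounded holomorphic functions on a common complex strip. By Cauchy's estimates, they satisfy $|\gamma^{(i)}|\le R^{i+1}i!$ for all $i\ge0$ and some integer $R$. Take $h$ generic for Proposition A.3 for each of these countably many classes.

Only the forward implication needs proof. Let $M_1,M_2$ be the maxima of $|\dot h|,|\ddot h|$ over both supports, each taken with its own flow. Both measures are resolved, and almost every orbit is dense in its support. Hence $\tau M_2<M_1$. By symmetry, assume that $M_1$ is attained at $x_*\in\operatorname{supp}\mu$.

Take $U$ from Lemma A.4, and put $E=\operatorname{supp}\mu\cap\Psi^{-1}(U)$. This set is relatively open and contains the segment $\Phi_{[-\tau,0]}x_*$. It also contains the corresponding segments through nearby points of the support. By ergodicity, $\mu$-almost every $x$ thus has $\Phi_{n\tau}x\in E$ for some integer $n$.

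Proposition A.3 says that the laws of $(x,\Phi_\tau x)$ under $\mu$ and of $(x,\Phi'_\tau x)$ under $\nu$ agree over $U$. Consequently,

$$
\mu|_E\le\nu,\qquad \Phi'_\tau=\Phi_\tau\ \text{ on }E .
$$

For $\mu$-almost every $x$, the analytic function $t\mapsto\Phi'_\tau(\Phi_tx)-\Phi_{t+\tau}x$ therefore vanishes on an interval, and hence identically. By continuity, $\Phi'_\tau=\Phi_\tau$ on $\operatorname{supp}\mu$.

The map $\Phi'_\tau$ is now a homeomorphism of the union of the supports, and it preserves both measures. So the density $d\mu/d(\mu+\nu)$ is invariant under it. This density is at most $1/2$ almost everywhere on $E$, and the iterates of $E$ have full $\mu$-measure. It follows that $\mu\le\nu$, and so $\mu=\nu$. ∎

**Proof of Corollary 2.5.** Every subsequence has a further subsequence along which both occupation measures converge weakly. The limits $\mu,\nu$ are invariant and supported on $\bigcap_{t\ge0}\Phi_t(Y)$. Along it, the two distances converge to

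$$
\Big\|\int K(\cdot,y)\,d(\Psi_*\mu-\Psi_*\nu)(y)\Big\|_H\qquad\text{and}\qquad W_1(\mu,\nu).
$$

Since $K$ is characteristic, conclusion (b) shows that these limits vanish together. ∎

### A.4 Proof of Theorem 2.4

**Construction.** Start with a smooth $h_0$ for which $(f,h_0)$ is nondegenerate. Such sensors are dense in $C^r$. Choose $\lambda_1$ large, and set

$$
\lambda_{n+1}=\lambda_n^4,\qquad\varepsilon_n=\lambda_n^{-2r},\qquad q_n=\lambda_n^{1/(2D)} .
$$

Fix a nonnegative $\beta\in C_c^\infty(\mathbb R^d)$ whose integer translates sum to one. Let $a_{n,1},\dots,a_{n,J_n}$ be the functions $\beta(q_nx-v)$, $v\in\mathbb Z^d$, whose supports meet $X$. They sum to one on $X$, and $J_n\le Cq_n^D=C\lambda_n^{1/2}$. Define

$$
h_n=h_{n-1}+\varepsilon_n\sum_{l=1}^{J_n}a_{n,l}\sin(l\lambda_nh_{n-1}). \tag{9}
$$

All norms below are taken on a fixed ball containing the supports. We claim that

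$$
\|h_{n-1}\|_{C^m}\le C_m\lambda_n^{(m-1)/2}\qquad(m\ge1), \tag{10}
$$

with $C_m$ independent of $n$ and $\lambda_1$. Assume this for the orders below $m$. The chain and product rules give

$$
\|h_n-h_{n-1}\|_{C^m}\le C_m\varepsilon_n\big[(J_n\lambda_n)^m+J_n\lambda_n\|h_{n-1}\|_{C^m}\big].
$$

Since $\sum_n\varepsilon_nJ_n\lambda_n$ is bounded, iteration yields

$$
\|h_n\|_{C^m}\le C_m\Big(1+\sum_{i\le n}\lambda_i^{3m/2-2r}\Big)\le C_m\lambda_n^{2(m-1)} .
$$

This proves (10) by induction on $m$. For $m=r$, it also shows that the increments are $O(\lambda_n^{-r/2})$ in $C^r$. Hence $h=\lim h_n$ exists in $C^r$, and is arbitrarily close to $h_0$ when $\lambda_1$ is large. Moreover, $|h-h_n|\le2\varepsilon_n^4\le\varepsilon_n/\lambda_n$.

For large $\lambda_1$, the sensor $h$ separates the equilibria in $X$ and satisfies $(*)$ for some $\kappa>0$. Let $M\ge\kappa$ bound $|\ddot h|$ and all $|\ddot h_n|$ on $X$, and fix $\tau\le\kappa/(4M)$.

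Let $\chi$ be a smooth function of $y_2-y_1$ with values in $[0,1]$. Choose it to vanish for $|y_2-y_1|\le\tau\kappa/4$ and to equal one for $|y_2-y_1|\ge\tau\kappa/2$. Put $\omega=\chi\circ\Psi$. Taylor's formula gives two facts on $X$:

- If $\chi(h_n(x),h_n(\Phi_\tau x))\ne0$, then $|\dot h_n(x)|\ge\kappa/8$.
- If $|\dot h(x)|\ge\kappa$, then $\omega(\Phi_tx)=1$ for $|t|\le\tau$.

**Recovery of the weighted measure.** Let $\delta=W_1(\Psi_*\mu,\Psi_*\nu)$. Apply Lemma A.2 with

$$
g=h_{n-1},\quad\lambda=\lambda_n,\quad Q=\lambda_n^{1/2},\quad m=4r+2,\quad b=1,\quad s=0 .
$$

Its hypotheses follow from (10) and the first fact above. The error in (6) is $O(1/\lambda_n)$. The test function $2\chi(y)e^{-\mathrm ij\lambda_ny_1}/(j\lambda_n\varepsilon_n)$ has Lipschitz constant $O(1/\varepsilon_n)$. Therefore

$$
\Big|\int a_{n,j}\,\omega\,d(\mu-\nu)\Big|\le C\big(\lambda_n^{-1}+\delta/\varepsilon_n\big).
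$$

Let $F$ have supremum norm and Lipschitz constant at most one on $X$. It is within $C/q_n$ of a combination of the $a_{n,j}$ with coefficients bounded by one. Thus

$$
\Big|\int F\omega\,d(\mu-\nu)\Big|\le C\big(\lambda_n^{-1/(2D)}+\delta\lambda_n^{2r+1/2}\big).
$$

For small $\delta>0$, choose $n$ with $\lambda_n\le\delta^{-1/(2r+1)}<\lambda_n^4$. We obtain

$$
\Big|\int F\omega\,d(\mu-\nu)\Big|\le C\delta^{\alpha_0},\qquad\alpha_0=\frac1{8(2r+1)D}. \tag{11}
$$

For $\delta=0$, let $n\to\infty$. For $\delta$ bounded below, (11) is trivial.

**Removing the weight.** Let $\varphi$ be 1-Lipschitz on $X$, normalized to vanish at one point. Subtract a $C$-Lipschitz function of $h$ so that $\varphi$ vanishes at every equilibrium. This changes $\int\varphi\,d(\mu-\nu)$ by $O(\delta)$.

For $0<\rho\le1$, put $\varphi_\rho=\operatorname{sign}(\varphi)(|\varphi|-C\rho)_+$. With $C$ large, this function is $C$-Lipschitz, differs from $\varphi$ by at most $C\rho$, and vanishes within distance $\rho$ of the equilibria.

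By (3), $(*)$ and the second fact above, there is $L=C+C_1\log(1/\rho)$ such that

$$
\Omega:=\int_{-L}^L\omega\circ\Phi_t\,dt\ge\tau\quad\text{wherever }\varphi_\rho\ne0 .
$$

Here $C_1$ depends only on $f$ and $X$, and is zero if there are no equilibria. Put $G=\varphi_\rho/\max(\Omega,\tau)$. By invariance,

$$
\int\varphi_\rho\,d\mu=\int G\,\Omega\,d\mu=\int\omega\,\Big(\int_{-L}^LG\circ\Phi_{-t}\,dt\Big)d\mu,
$$

and likewise for $\nu$. By Grönwall's inequality, the function in parentheses has supremum norm and Lipschitz constant at most $C\rho^{-C_2}$. Again $C_2$ depends only on $f$ and $X$, and is zero if there are no equilibria.

Kantorovich duality and (11) now give

$$
W_1(\mu,\nu)\le C\big(\delta+\rho+\rho^{-C_2}\delta^{\alpha_0}\big).
$$

Optimizing in $\rho$ proves (4) with $c_0=1/(1+C_2)$. ∎

### A.5 Proof of Proposition 3.1

In parts 1 and 2, it suffices to find a nonzero invariant signed measure with zero image. Its normalized positive and negative parts are then the required measures.

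**Part 1.** Choose four disjoint invariant solid tori in $X$, with coordinates $(\theta,s,b)$, where $\theta$ is the rotation angle, $|s|\le1/3$ and $|b|\le4$. Choose a smooth sensor satisfying

$$
h=b\mp\Big[s^2+\tfrac12(1+s)(1-\cos\theta)\Big],
$$

with the upper sign on two tori and the lower sign on the other two.

On each cylinder $b=\text{const}$, the sensor has exactly one critical point, at $s=\theta=0$. It is a nondegenerate maximum for the upper sign and a nondegenerate minimum for the lower sign. The oscillation of $h$ on the cylinder is less than $2$. These properties persist for nearby sensors. For any such sensor, relabel the cylinders so that the critical value is again $b$, for $|b|\le3$.

Let $m_b$ be the invariant measure on cylinder $b$ that is uniform in $\theta$ and has a fixed smooth bump density in $s$, positive near zero. Use a torus of the first kind for $b\in[0,3]$ and one of the second kind for $b\in[-3,0)$.

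By the Morse lemma with parameters, $h_*m_b$ has density $p(b,y)\mathbf 1_{y<b}$ in the first case and $p(b,y)\mathbf 1_{y>b}$ in the second. In each case $p$ is $C^1$ up to $y=b$, with $p(b,b)$ bounded below. Indeed, near the critical value, $p$ is a circular mean of a smooth positive density at radius $\sqrt{|y-b|}$. All these measures are supported in $[-3,3]$.

For $u\in L^2[-3,3]$, put $\sigma_u=\int u(b)m_b\,db$. The density of $h_*\sigma_u$ is absolutely continuous and vanishes outside $[-3,3]$. Its derivative on this interval is

$$
(\mathcal Tu)(y)=-\operatorname{sign}(y)\,p(y,y)\,u(y)+\int_{-3}^3R(b,y)\,u(b)\,db,
$$

with $R$ bounded. Thus $\mathcal T$ is an invertible operator plus a compact one, and its range has finite codimension.

The other two tori give $\sigma'_u$ and $\mathcal T'$ in the same way. The two ranges intersect nontrivially, so $\mathcal Tu=\mathcal T'u'\ne0$ for some $u,u'$. Then $h_*(\sigma_u-\sigma'_{u'})=0$. This signed measure is nonzero because the tori are disjoint.

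**Part 2.** Let $F$ be the $k$-delay map, and put $F_i=F\circ S^i$ for $0\le i<N$. Choose a ball $B\subset X$ whose $N$ iterates are disjoint and on which every $F_i$ has constant rank. Since $k<d$, after shrinking $B$ there are nonvanishing smooth vector fields $Y_i$ with $Y_iF_i=0$.

We find a common multiple of these first-order operators, in the manner of Ore [10]. Seek differential operators $P_i$ of order at most $m$ with

$$
P_0Y_0=P_1Y_1=\dots=P_{N-1}Y_{N-1}.
$$

At each point, this is a homogeneous linear system for their coefficients. It has $N\binom{m+d}{d}$ unknowns and at most $(N-1)\binom{m+1+d}{d}$ equations, so it is underdetermined for large $m$. On a smaller ball where it has constant rank, it has a smooth nowhere-zero solution.

The common operator $P=P_iY_i$ is nonzero, since principal symbols multiply and each $Y_i$ is nonvanishing. Choose a test function $u$ on that ball with $P^*u\ne0$, and put $\sigma_0=(P^*u)\,dx$. For every smooth $\varphi$,

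$$
\int\varphi\circ F_i\,d\sigma_0=\int u\,P_iY_i(\varphi\circ F_i)\,dx=0 .
$$

Hence $\sigma=\sum_iS^i_*\sigma_0$ is nonzero and $S$-invariant, with $F_*\sigma=0$. This obstruction is of the kind studied by Vitushkin and Henkin [14] for smooth superpositions.

**Part 3.** We use a dimension count, related to the covering estimates in [2]. Choose $N\asymp\rho^{-(d-1)}$ periodic orbits at mutual distance at least $\rho$. Partition a square containing $\Psi(X)$ into fewer than $N$ cells of diameter $O(N^{-1/2})$.

Some nonzero linear combination of the $N$ orbit measures has an image giving zero mass to every cell. Its normalized positive and negative parts $\mu,\nu$ satisfy

$$
W_1(\mu,\nu)\ge\rho,\qquad W_1(\Psi_*\mu,\Psi_*\nu)\le C\rho^{(d-1)/2}.
$$

Letting $\rho\to0$ in (4) gives $\alpha\le2/(d-1)$. ∎
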